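# A Topological Obstruction for Anti-Eigenvalue Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariño, Schiappa and Schwick proposed that the $(\ell|\bar\ell)$ instanton sector of a matrix model is a principal-value integral over $\ell$ eigenvalues and $\bar\ell$ anti-eigenvalues. We determine how far this prescription extends when its cutoff $\epsilon$ is removed at fixed $N$ and coupling. We allow any polynomial potential of degree at least two, and any contours which meet non-tangentially and keep the anti-eigenvalues off the perturbative contour. The principal value exists whenever $\min(\ell,\bar\ell)\le1$. The $(2|2)$ integral, divided by a nonzero perturbative partition function, grows at least as $\frac{|I|}{4\pi^2}\log\frac1\epsilon$, where $I$ is the intersection number of the instanton contours. All divergences exponentiate, but dividing them out leaves a double pole in the loop equation. For small anti-eigenvalue weight, higher-order corrections to the contour weights can remove both defects if and only if the total intersection number vanishes. We solve the Gaussian model up to normalization. For the cubic model we give corrected contours whose integrals converge and yield a two-parameter family of solutions of the string equation.

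## 1 Introduction and Summary

A matrix model is specified nonperturbatively by its integration contours, and its ordinary instantons arise by moving a few eigenvalues from one contour to another [2]. The transseries solving the string equation is larger than this picture suggests, since each instanton action comes with its negative [3].

Mariño, Schiappa and Schwick [1] explained the extra sectors by *anti-eigenvalues*. These feel the opposite potential and are integrated along a steepest-ascent contour. That contour crosses the steepest-descent contour of the tunneled eigenvalues, and the integrand has a double pole where the two species meet. The $(\ell|\bar\ell)$ amplitude is therefore defined as a principal value. The mixed amplitudes $(1|1)$ and $(2|1)$ were computed in [1] and matched with transseries data. Subsection 3.7 of that paper proposes that every other sector can be reached by the same method.

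These formulae have since been applied to minimal strings [4] and to the Virasoro minimal string [5]. Closed forms for the whole resonant transseries were proposed in [6], and integrals with any number of anti-eigenvalues enter the treatment of Stokes discontinuities in [7]. A principal value is also used to define the supermatrix eigenvalue integral at arbitrary rank [8]. We are not aware of an earlier analysis of whether these principal values exist in general.

We show that the sectors computed in [1] lie at the edge of the range where they do. Suppose the contours meet non-tangentially, the anti-eigenvalues avoid the perturbative contour, and $\mathcal Z^{(0|0)}\neq0$. Then the limit exists for $\min(\ell,\bar\ell)\le1$, whereas
$$
\frac{\mathcal Z^{(2|2)}_\epsilon}{\mathcal Z^{(0|0)}}=\frac{1}{4\pi^2}\Big(\sum_p\iota_p^2\Big)\log\frac1\epsilon+O(1).\tag{1.1}
$$
Here $\iota_p$ is the local intersection number of the instanton contours at a meeting point $p$. The sum of the $\iota_p$ is a topological invariant, so no deformation can remove the divergence once that sum is nonzero. In particular, the residue contour of [1] cannot. We also show that the intersection number is the only obstruction to a repair by weighted contours, at small anti-eigenvalue weight.

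Several ingredients have a history. The Fredholm determinant for a two-component gas goes back to Gaudin [9], and we extract logarithms from traces by the method of Kac [10]. Power laws governed by the square of a monodromy exponent are familiar for tau functions [11, 12]. The closest precedent for our divergence is the work of Hao and Neitzke [13], who renormalize fermion bilinears integrated along three arcs ending at a branch point. Bilinears on Stokes rays were used to build tau functions in [14, 15], and our Riemann–Hilbert arguments follow [16]. What we add is the threshold for anti-eigenvalue integrals, its topological lower bound, the matching criterion for a repair, and two explicit examples.

Section 2 states the general results and section 3 proves them. Section 4 treats the Gaussian and cubic models.

Throughout, $\epsilon\to0$ is taken at fixed $N$ and $g_s$. The coefficient in (1.1) depends on neither, so large $N$ does not suppress it. Our results do not question the transseries or their Stokes data, and they do not address formal rules applied to a genus-expanded integrand. We also leave open the 't Hooft asymptotics of the corrected integrals.

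## 2 One Obstruction and How to Remove It

### 2.1 Eigenvalue Integrals on Crossing Contours

Let $V$ be a polynomial of degree $d\ge2$ and set $\mathcal V=V/g_s$. To generate correlators, we also allow adding to $\mathcal V$ a rational function which is $O(x^{d-1})$ at infinity and has no poles on the contours.

A *network* is a pair $(\Sigma,\bar\Sigma)$ of finite linear combinations of oriented segments and half-lines, with complex *weights*. The leading term of $\mathcal V$ must have positive real part in the directions of the half-lines of $\Sigma$, and negative real part in those of $\bar\Sigma$. The two supports meet in finitely many points. These points, together with any boundary points of $\Sigma$ or $\bar\Sigma$, are the *junctions*.

A *cycle* is a contour without boundary. Two cycles are *homologous* if they send the same total weight to infinity in each sector of decay.

Near a junction $p$ the network consists of rays $p+u_jt$, $0<t<\delta$. We number them $j=1,\dots,r$ counterclockwise, starting from a direction which contains none. Let $s_j$ be their weights for the outward orientation, and put
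$$
S_j=\begin{pmatrix}1&s_j\\0&1\end{pmatrix}\text{ on }\Sigma,\qquad S_j=\begin{pmatrix}1&0\\-s_j&1\end{pmatrix}\text{ on }\bar\Sigma,\qquad M_p=S_1\cdots S_r .
$$

As in subsection 2.4 of [1], the cutoff deletes the part $t<\epsilon$ of every ray. Let $d\mu=e^{-\mathcal V}dx/2\pi$ on $\Sigma$ and $d\bar\mu=e^{\mathcal V}dy/2\pi$ on $\bar\Sigma$, with the weights included. On the truncated network define
$$
\mathbb Z^\epsilon_{n,m}=\frac1{n!\,m!}\int\frac{\Delta(x)^2\Delta(y)^2}{\prod_{i,j}(x_i-y_j)^2}\prod_{i=1}^nd\mu(x_i)\prod_{j=1}^md\bar\mu(y_j),\qquad Z_k^\epsilon=\sum_{m\ge0}\mathbb Z^\epsilon_{m+k,m},
$$
where $\Delta$ is the Vandermonde determinant and $k\ge0$.

Let $\omega$ be the product of the largest absolute weight of $\Sigma$ and that of $\bar\Sigma$. How small $\omega$ must be below depends on the supports and on $\mathcal V$, but not on $k$.

**Theorem 1.** *For small $\omega$, let $\gamma_p$ be the solution near zero of*
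$$
2\cosh\big(2\pi\sqrt{\gamma_p}\big)=\operatorname{tr}M_p,\tag{2.1}
$$
*and put $\gamma=\sum_p\gamma_p$. Then $\hat Z_k=\lim_{\epsilon\to0}\epsilon^\gamma Z_k^\epsilon$ exists for every $k\ge0$, and $\hat Z_0\ne0$. The convergence is locally uniform, and the limit holomorphic, in the weights, the points $p$, the vectors $u_j$ and the coefficients of $\mathcal V$.*

This also covers piecewise smooth arcs, provided arcs of opposite type are not tangent. By Cauchy's theorem, a truncated arc $x_j(t)=p+u_jt+o(t)$ can be replaced by a polygonal one with initial vector $(x_j(\epsilon)-p)/\epsilon$. That vector tends to $u_j$, so the limit is unchanged.

### 2.2 Where the Principal Value Stops Working

Take three cycles with integer weights: a perturbative contour $\mathcal C$, an instanton contour $\mathcal C^\star$, and an anti-eigenvalue contour $\bar{\mathcal C}^\star$ disjoint from $\mathcal C$. Any residue contour is regarded as part of $\mathcal C^\star$. Set
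$$
\Sigma=\mathcal C+a\,\mathcal C^\star,\qquad\bar\Sigma=b\,\bar{\mathcal C}^\star,\qquad Z_N^\epsilon=\sum_{\ell,\bar\ell}a^\ell b^{\bar\ell}\,\mathcal Z_\epsilon^{(\ell|\bar\ell)}.\tag{2.2}
$$
In $\mathcal Z_\epsilon^{(\ell|\bar\ell)}$ there are $\ell$ eigenvalues on $\mathcal C^\star$, $\bar\ell$ anti-eigenvalues on $\bar{\mathcal C}^\star$, and $N+\bar\ell-\ell$ eigenvalues on $\mathcal C$. This is the amplitude of subsections 3.2–3.3 of [1], with its combinatorial factor, before the cutoff is removed. The ordinary partition function is $\mathcal Z^{(0|0)}$.

Write $I=\mathcal C^\star\cdot\bar{\mathcal C}^\star=\sum_p\iota_p$. For the cubic and quartic contours of [1], $|I|$ equals $1$ and $2$ respectively. Let $\hat{\mathcal Z}^{(\ell|\bar\ell)}$ be the Taylor coefficients of $\hat Z_N$, taken to be zero if an index is negative.

**Theorem 2.** *If $\min(\ell,\bar\ell)\le1$, then $\mathcal Z_\epsilon^{(\ell|\bar\ell)}\to\hat{\mathcal Z}^{(\ell|\bar\ell)}$. On the other hand,*
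$$
\mathcal Z_\epsilon^{(2|2)}=c_2\,\mathcal Z^{(0|0)}\log\frac1\epsilon+\hat{\mathcal Z}^{(2|2)}+o(1),\qquad c_2=\frac1{4\pi^2}\sum_p\iota_p^2\ \ge\ \frac{|I|}{4\pi^2}.
$$
*More generally, $\gamma=c_2(ab)^2+c_3(ab)^3+\cdots$. If $I\ne0$ and $q=\lfloor\min(\ell,\bar\ell)/2\rfloor$, then*
$$
\mathcal Z_\epsilon^{(\ell|\bar\ell)}=\frac{(c_2\log\frac1\epsilon)^q}{q!}\Big(\hat{\mathcal Z}^{(\ell-2q|\bar\ell-2q)}+\frac{qc_3}{c_2}\hat{\mathcal Z}^{(\ell-2q-1|\bar\ell-2q-1)}+o(1)\Big).
$$

The lower bound is attained when all crossings are simple and have the same sign.

Since $\gamma$ does not depend on the potential, one might hope to dismiss $\epsilon^{-\gamma}$ as a normalization. The loop equation shows that more is at stake. Put $\operatorname{Str}f=\sum_if(x_i)-\sum_jf(y_j)$ and
$$
v_z(x)=\frac1{z-x},\qquad W(z)=\operatorname{Str}v_z,\qquad\mathcal T(z)=W(z)^2-\operatorname{Str}(v_z\mathcal V').
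$$
Square brackets will denote insertions in the integrals. Insertions of such supertraces are derivatives with respect to $\mathcal V$, so Theorem 1 defines $\hat Z_k[\mathcal T(z)]$ for $z$ off the network. The loop equation is the statement that this quantity vanishes.

**Theorem 3.** *For any network with small $\omega$,*
$$
\hat Z_k[\mathcal T(z)]=\sum_p\Big(\frac{\partial_p}{z-p}-\frac{\gamma_p}{(z-p)^2}\Big)\hat Z_k .\tag{2.3}
$$

Each junction thus behaves as a primary field of weight $-\gamma_p$. This weight is the same wherever the crossing is placed.

### 2.3 When It Can Be Made to Work

Let $\Sigma_0,\bar\Sigma_0$ be cycles with complex weights. A *completion* is a family of networks $(\Sigma(b),\,b\,\bar\Sigma(b))$ with fixed supports and junctions, and with weights holomorphic near $b=0$. We require $\Sigma(0)$ and $\bar\Sigma(0)$ to be cycles homologous to $\Sigma_0$ and $\bar\Sigma_0$. The corrections in $b$ may have boundary.

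**Theorem 4.**

*(i) If $\Sigma_0\cdot\bar\Sigma_0\ne0$, then every completion violates the loop equation, for all small $b\neq0$ and every $k$ with $\hat Z_k\neq0$.*

*(ii) If $\Sigma_0\cdot\bar\Sigma_0=0$, there is a completion such that, for small $b$ and all $k\ge0$, $Z_k^\epsilon$ converges without renormalization and $\hat Z_k[\mathcal T(z)]=0$.*

For the contours (2.2) the intersection number is $aI$. A repair of this kind must therefore change the homology classes, as subsection 4.2 illustrates.

## 3 Calculus at a Crossing

### 3.1 A Determinant for All Sectors

Consider the Cauchy transforms
$$
\mathsf Cf(z)=\int\frac{f(x)\,d\mu(x)}{z-x},\qquad\bar{\mathsf C}f(z)=\int\frac{f(y)\,d\bar\mu(y)}{z-y},\qquad\mathsf K=-\bar{\mathsf C}\mathsf C .
$$
They act between the spaces $\mathcal H=L^2(|e^{-\mathcal V}dx|)$ and $\bar{\mathcal H}=L^2(|e^{\mathcal V}dy|)$ on the two supports. After conjugation to unweighted $L^2$ spaces, and apart from weights and bounded factors, both have the kernel
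$$
\frac{e^{(\mathcal V(y)-\mathcal V(x))/2}}{x-y}=\sum_pA_p(x,y)+B(x,y).\tag{3.1}
$$
Here $A_p=1/(x-y)$ when both points lie on the rays at $p$, and $A_p=0$ otherwise.

Opposite types of rays have distinct directions, so $|A_p|\le C/(t+t')$ in the ray parameters. The numerator in (3.1) equals one at $x=y$, so $|B|\le Ce^{-|x|-|y|}$. By Hilbert's inequality, $|A_p|$ and $|B|$ are kernels of bounded operators.

Let $\mathsf K_\epsilon$ be the operator of the truncated network. We obtain $\|\mathsf K_\epsilon\|\le C\omega$ uniformly in $\epsilon$, and $\mathsf K_\epsilon\to\mathsf K$ strongly. For small $\omega$ it follows that
$$
m_{ij}^\epsilon=\int x^i\,(1+\mathsf K_\epsilon)^{-1}x^j\,d\mu\ \longrightarrow\ m_{ij}=\int x^i\,(1+\mathsf K)^{-1}x^j\,d\mu,\tag{3.2}
$$
where the first integral is over the truncated contour.

We claim that
$$
Z_k^\epsilon=\det(1+\mathsf K_\epsilon)\,\det\big(m^\epsilon_{ij}\big)_{0\le i,j<k}.\tag{3.3}
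$$
By the Cauchy–Vandermonde identity, the integrand of $\mathbb Z^\epsilon_{m+k,m}$ is the square of the determinant with rows
$$
\big(1,\ x_i,\ \dots,\ x_i^{k-1},\ (x_i-y_1)^{-1},\ \dots,\ (x_i-y_m)^{-1}\big).
$$
Andréief's identity turns the $x$-integrals into the Gram determinant of these functions for the bilinear form $\int fg\,d\mu$.

For $\epsilon>0$ the kernel $1/(x-y)$ is bounded. The sum over $m$ therefore converges by Hadamard's inequality, and it is the Fredholm expansion of
$$
\det\begin{pmatrix}\mathsf P^t\mathsf P&\mathsf P^t\bar{\mathsf C}\\-\mathsf C\mathsf P&1-\mathsf C\bar{\mathsf C}\end{pmatrix}.
$$
Here all operators are truncated, $\mathsf P:\mathbb C^k\to\mathcal H$ lists the monomials, and $\mathsf P^t$ is its bilinear transpose. If the upper left block is invertible, this identification follows by taking its Schur complement. The general case follows by continuity in that block. Taking instead the Schur complement of the lower right block gives (3.3).

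### 3.2 The Exponent of a Junction

By (3.2) and (3.3), all divergences come from
$$
\log\det(1+\mathsf K_\epsilon)=\sum_{n\ge1}\frac{(-1)^{n-1}}n\operatorname{Tr}\mathsf K_\epsilon^n .
$$

**Isolating the Logarithm:** Each trace is an integral over a closed chain of $2n$ kernels (3.1). In a term containing $B$, the bound $|B|\le Ce^{-|x|}e^{-|y|}$ cuts the chain open. Such terms are absolutely integrable at $\epsilon=0$, with total bound $(C\omega)^n$. They converge by dominated convergence.

In each remaining term all kernels belong to one junction. Put $t=\delta e^{-\sigma}$ and $L=\log(\delta/\epsilon)$. After summing over rays, the term is $\int_{[0,L]^{2n}}F_n\,d\sigma$, where $F_n$ is translation invariant and
$$
|F_n|\le(C\omega)^n\prod_ie^{-|\sigma_i-\sigma_{i+1}|/2}.
$$
Let $D=\max\sigma_i-\min\sigma_i$. Integrating out the translation gives
$$
L\int_{\mathbb R^{2n-1}}F_n-\int_{\mathbb R^{2n-1}}F_n\min(L,D),
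$$
with $\sigma_1=0$ in both integrals. Since $D\le\sum|\sigma_i-\sigma_{i+1}|$, the second integral converges as $L\to\infty$. Both integrals are bounded by $(C\omega)^n$, after enlarging $C$.

Extend the rays at $p$ to infinity. The operator built from $A_p$ is then a matrix convolution in $\sigma$, and we denote its symbol by $K_p(\xi)$. This symbol is a product of two Fourier transforms of exponentially decaying kernels, so it is integrable and uniformly $O(\omega)$. Fourier inversion gives $\int F_n=\frac1{2\pi}\int\operatorname{tr}K_p(\xi)^n\,d\xi$.

Summing over $n$, we find that $\epsilon^{\sum_p\gamma_p}\det(1+\mathsf K_\epsilon)$ has a nonzero limit, where
$$
\gamma_p=\frac1{2\pi}\int_{\mathbb R}\log\det\big(1+K_p(\xi)\big)\,d\xi.\tag{3.4}
$$
It remains to identify (3.4) with (2.1).

**Computing the Symbol:** Place $p$ at the origin, and put $\varsigma=\frac12+i\xi$ and $\rho=e^{2\pi i\varsigma}=-e^{-2\pi\xi}$. Define $x^{-\varsigma}$ with its cut between the last ray and the first. For $z$ on ray $j$, and a ray $R_l$ of the opposite type, Euler's beta integral gives
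$$
\frac1{2\pi}\int_{R_l}\frac{x^{-\varsigma}\,dx}{z-x}=-i\,T_{jl}\,z^{-\varsigma},\qquad T_{jl}=\mathbf 1_{l<j}+\frac1{\rho-1}.
$$
Up to diagonal conjugation, therefore, $(K_p)_{jm}=\sum_lT_{jl}s_lT_{lm}s_m$. Here $j,m$ label eigenvalue rays and $l$ labels anti-eigenvalue rays.

Write $S_l=1+\mathbf v_l\mathbf w_l^t$, with $(\mathbf v_l,\mathbf w_l)=(e_1,s_le_2)$ on $\Sigma$ and $(e_2,-s_le_1)$ on $\bar\Sigma$. The number $\mathbf w_l^t\mathbf v_j$ vanishes for rays of the same type. Otherwise it is $s_l$ or $-s_l$, according to whether ray $l$ belongs to $\Sigma$ or $\bar\Sigma$. A block determinant then gives
$$
\det(1+K_p)=\det(1-\mathcal N),\qquad\mathcal N_{lj}=T_{jl}\,\mathbf w_l^t\mathbf v_j .
$$

Collect the vectors into $2\times r$ matrices $\mathbf v$ and $\mathbf w$. Then $\mathcal N=\mathcal N_0+\mathbf w^t\mathbf v/(\rho-1)$, where $\mathcal N_0$ is the strictly upper triangular part of $\mathbf w^t\mathbf v$. Expanding the ordered product $S_1\cdots S_r$ shows that $\mathbf v(1-\mathcal N_0)^{-1}\mathbf w^t=M_p-1$. Since $\det M_p=1$,
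$$
\det(1+K_p)=\det\Big(1-\frac{M_p-1}{\rho-1}\Big)=1+\frac{\operatorname{tr}M_p-2}{4\cosh^2\pi\xi}.
$$

Now set $\operatorname{tr}M_p=2\cosh2\pi\kappa$. The integral (3.4) vanishes at $\kappa=0$, and its $\kappa$-derivative is
$$
\frac12\int_{\mathbb R}\big(\tanh\pi(\xi+\kappa)-\tanh\pi(\xi-\kappa)\big)\,d\xi=2\kappa .
$$
Thus $\gamma_p=\kappa^2$, which is (2.1).

**Uniformity:** By Cauchy's theorem, small deformations of the network affect $Z_k^\epsilon$ only through the endpoints $p+\epsilon u_j$, and do so holomorphically. All the bounds above are locally uniform in the parameters. Vitali's theorem completes the proof of Theorem 1. ∎

The same proof works with a separate cutoff $\epsilon_p$ at each junction and the factor $\prod_p\epsilon_p^{\gamma_p}$. Rescaling all $u_j$ at one junction amounts to rescaling its cutoff. Hence
$$
\sum_{j\text{ at }p}u_j\,\partial_{u_j}\hat Z_k=-\gamma_p\hat Z_k.\tag{3.5}
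$$

### 3.3 Intersection Numbers and the Lower Bound

At a junction, write the eigenvalue weights as $s_i$ and the anti-eigenvalue weights as $b\bar s_j$. Expanding $M=M_p$ gives
$$
M_{12}=F_1+O(b),\qquad M_{21}=-bF_2+O(b^2),\qquad M_{11}=1-bF_3+O(b^2),\tag{3.6}
$$
where
$$
F_1=\sum_is_i,\qquad F_2=\sum_j\bar s_j,\qquad F_3=\sum_{i<j}s_i\bar s_j .
$$

For two cycles, $F_1=F_2=0$ and $F_3$ is their local intersection number. To see the last point, use bilinearity to reduce to one arc of each type through $p$. Then $F_3=\pm1$ if their ends interlace, with the sign given by the orientations, and $F_3=0$ otherwise.

For a completion we have $F_1,F_2=O(b)$, so $M_{12}M_{21}=O(b^3)$ and $M_{22}=M_{11}^{-1}+O(b^3)$. By (2.1),
$$
\gamma_p=\frac{(F_3|_{b=0})^2}{4\pi^2}\,b^2+O(b^3).\tag{3.7}
$$

For the contours (2.2), only $\mathcal C^\star$ and $\bar{\mathcal C}^\star$ reach the junctions. Hence $F_3=a\iota_p$, and a diagonal conjugation shows that $\operatorname{tr}M_p$ depends only on $ab$. This gives the stated form of $\gamma$. The $\iota_p$ are integers, so $\sum\iota_p^2\ge\sum|\iota_p|\ge|I|$.

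Finally, write
$$
Z_N^\epsilon=e^{\gamma\log(1/\epsilon)}\cdot\big(\epsilon^\gamma Z_N^\epsilon\big).
$$
The Taylor coefficients of the second factor converge by Theorem 1, and its constant term is exactly $\mathcal Z^{(0|0)}$. In the first factor, $\log^q(1/\epsilon)$ multiplies
$$
\frac1{q!}\Big(c_2^q(ab)^{2q}+q\,c_2^{q-1}c_3(ab)^{2q+1}+\cdots\Big).
$$
Extracting the coefficient of $a^\ell b^{\bar\ell}$ proves Theorem 2. ∎

Allowing $\mathcal C$ to meet $\bar{\mathcal C}^\star$ does not help. In that case $F_3=\iota_p^0+a\iota_p$ with integers $\iota_p^0$. Suppose $\mathcal Z^{(0|0)}\ne0$. If some $\iota_p^0\neq0$, then (3.7) makes even the $(0|2)$ integral diverge. Otherwise (1.1) is unchanged.

### 3.4 The Anomaly in the Loop Equation

Denote all integration variables by $x_\alpha$, with charges $q_\alpha=\pm1$. The integrand is
$$
\Omega=\prod_{\alpha<\beta}(x_\alpha-x_\beta)^{2q_\alpha q_\beta}\,e^{-\operatorname{Str}\mathcal V}.
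$$
The identity $v_z(x)-v_z(y)=(x-y)\,v_z(x)v_z(y)$ gives
$$
\sum_\alpha\partial_{x_\alpha}\big(v_z(x_\alpha)\,\Omega\big)=\mathcal T(z)\,\Omega .
$$
On integrating, the only boundary terms come from the endpoints $e=p+\epsilon u_j$:
$$
Z_k^\epsilon[\mathcal T(z)]=\sum_e\frac{\partial_eZ_k^\epsilon}{z-e}.
$$

At each junction $\sum_e\partial_e=\partial_p$ and $\epsilon\,\partial_e=\partial_{u_j}$. Its contribution is therefore
$$
\frac{\partial_pZ_k^\epsilon}{z-p}+\frac{\sum_ju_j\partial_{u_j}Z_k^\epsilon}{(z-p)^2}+\sum_jO(\epsilon)\,\partial_{u_j}Z_k^\epsilon .
$$
Multiply by $\epsilon^\gamma$, which does not depend on $p$, $u_j$ or $\mathcal V$. All derivatives converge by Theorem 1, and (3.5) gives Theorem 3. ∎

If $\Sigma_0\cdot\bar\Sigma_0\ne0$, some local intersection number is nonzero. By (3.7), the corresponding $\gamma_p$ is nonzero for small $b\neq0$. Then (2.3) has a double pole whenever $\hat Z_k\ne0$, which proves Theorem 4(i). ∎

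### 3.5 Junctions Without Monodromy

We now prove Theorem 4(ii). Choose a point $p$ and the star of rays $R_1,\dots,R_{2d}$ from $p$ in the central directions of the sectors. Odd rays carry eigenvalues and even rays carry anti-eigenvalues. Every cycle is homologous to one on this star.

**Choosing the Weights:** We solve the polynomial equations
$$
M_{12}=0,\qquad M_{21}/b=0,\qquad(M_{11}-1)/b=0 .
$$
By (3.6), they reduce at $b=0$ to $F_1=F_2=F_3=0$, which holds by hypothesis. If all $s_i$ vanish, then $M_p=1$ already.

Otherwise consider the partial sums $\partial F_3/\partial\bar s_j=\sum_{i<j}s_i$. They are not all zero, but the last one is. Thus $dF_2$ and $dF_3$ are independent in the $\bar s$ directions, while $dF_1$ involves only the $s$ directions. The implicit function theorem gives a completion with $M_p=1$.

For this completion $\gamma=0$, so $Z_k^\epsilon$ converges. By (2.3), it remains to show that $\partial_p\hat Z_k=0$.

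**Removing the Singularity:** Let $(f,\bar f)$ be rational functions without poles on the star, which we call a *source*. The equations
$$
P=f+\bar{\mathsf C}Q,\qquad Q=\bar f+\mathsf CP\tag{3.8}
$$
have a unique solution in $\mathcal H\times\bar{\mathcal H}$, and they define $P,Q$ off the star. By the Plemelj formula, the row vector
$$
\psi=\big(e^{-\mathcal V/2}P,\ i\,e^{\mathcal V/2}Q\big)
$$
is multiplied on the right by $S_j$ on crossing $R_j$ counterclockwise.

Since $M_p=1$, the continuation of $\psi$ from any sector is single-valued in a punctured disc around $p$. Cauchy–Schwarz bounds it by $C\operatorname{dist}(z,\text{star})^{-1/2}$. Its mean modulus on $|z-p|=r$ is therefore $O(r^{-1/2})$, and all negative Laurent coefficients vanish. So *$\psi$ extends holomorphically to $p$ from each sector.*

Near infinity, the density on each ray is holomorphic and rapidly decaying in a wedge around that ray. Turning the tail of the ray shows that $P$ and $Q$ have asymptotic Laurent expansions. These are the same in every sector and hold uniformly in slightly wider sectors.

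Conversely, suppose a pair has the above jumps, is bounded near $p$, and differs from its source by a sectionally holomorphic function tending to zero at infinity. Then it solves (3.8), by Liouville's theorem.

**The Moments:** For the source $(z^j,0)$ we have $Q\sim\sum_im_{ij}z^{-i-1}$. Translate the star slightly, and use the continued functions on the translated sectors. By the converse just stated, they solve the translated problem. Their expansion at infinity is unchanged, so $\partial_pm_{ij}=0$.

**The Determinant:** Let $Y$ be the matrix whose rows $(P,Q)$ have sources $(1,0)$ and $(0,1)$. Liouville's theorem gives $\det Y=1$.

Put $\mathcal D(z)=\prod_i(z-x_i)/\prod_j(z-y_j)$. Inserting $\mathcal D(z)/\mathcal D(w)$ multiplies $\mu$ by $\chi(x)=(z-x)/(w-x)$ and $\bar\mu$ by $1/\chi$. This is a rank-one change of $\mathsf K_\epsilon$, because
$$
\frac{\chi(x)}{\chi(y)}\,\frac1{x-y}=\frac1{x-y}+(z-w)\,v_w(x)\,v_z(y).
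$$
Taking the ratio of determinants and letting $\epsilon\to0$ gives
$$
\frac{\hat Z_0[\mathcal D(z)/\mathcal D(w)]}{\hat Z_0}=1+(z-w)\,\big(\mathsf C(1+\mathsf K)^{-1}\bar{\mathsf C}v_z\big)(w)=(z-w)\,Q(w),
$$
where $(P,Q)$ has source $(0,v_z)$. The convergence is locally uniform off the star.

The vector $(P,Q)(w)\,Y(w)^{-1}$ has no jumps, vanishes at infinity, and has only a simple pole at $w=z$. It therefore equals $(0,1)Y(z)^{-1}/(z-w)$. The ratio above is thus $\big(Y(z)^{-1}Y(w)\big)_{22}$, which extends holomorphically to $z=w=p$ from any one sector.

Applying $\partial_z$ and $-\partial_z\partial_w$ at $w=z$ shows that $\hat Z_0[W(z)]$ and $\hat Z_0[W(z)^2]$ stay bounded as $z\to p$. Moreover, $\operatorname{Str}(v_z\mathcal V')-\mathcal V'(z)W(z)$ is a finite combination of supertraces with coefficients regular at $z=p$. Hence $\hat Z_0[\mathcal T(z)]$ stays bounded, and (2.3) forces $\partial_p\hat Z_0=0$.

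Since $\hat Z_k=\hat Z_0\det(m_{ij})$, we conclude that $\partial_p\hat Z_k=0$ for all $k$. ∎

## 4 Examples and Checks

### 4.1 The Gaussian Supermatrix Model

The local model for the crossing at a saddle is $\mathcal V=x^2/2$, with $\Sigma=\mathbb R$ and $\bar\Sigma=b\cdot i\mathbb R$ oriented upwards. We use the cutoff $|x|,|y|>\epsilon$. Here $\operatorname{tr}M_0=2+b^2$, so
$$
\gamma=-\theta^2,\qquad\sin\pi\theta=\frac{ib}2,
$$
with $\theta$ the solution near zero.

**Theorem 5.** *For small $b$, the normalization $\hat Z_0$ is even in $b$, and for $k\geq0$*
$$
\frac{\hat Z_{k+1}}{\hat Z_k}=\frac{2^{k+1/2}}{2\pi}\,\Gamma\Big(\frac{k+2+(-1)^k\theta}2\Big)\,\Gamma\Big(\frac{k+1-(-1)^k\theta}2\Big).\tag{4.1}
$$
*For $b\neq0$, the integral $\mathbb Z^\epsilon_{n,m}$ converges if $\min(n,m)\le1$, and vanishes identically if $n=m$ is odd. In every other case it diverges as a nonzero multiple of $(\log\frac1\epsilon)^{\lfloor\min(n,m)/2\rfloor}$.*

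The operator in the proof is the one underlying the Whittaker kernel of Borodin and Olshanski; see [17].

**Separating Parities:** Put $u=x^2/2$ and
$$
\mathsf S_\alpha f(v)=\int_0^\infty\frac{u^\alpha e^{-u}f(u)}{u+v}\,du .
$$
With $y=i\eta$, the part of $1/((x-y)(x'-y))$ even in $\eta$ is
$$
\frac{xx'-\eta^2}{(x^2+\eta^2)(x'^2+\eta^2)} .
$$
Hence $\mathsf K$ acts on even functions $f(u)$ as $-\frac{ib}{4\pi^2}\mathsf S_{1/2}\mathsf S_{-1/2}$, and on odd functions $xf(u)$ as $\frac{ib}{4\pi^2}\mathsf S_{-1/2}\mathsf S_{1/2}$. The same holds with the cutoff. The two products have the same Fredholm determinant, so $Z_0^\epsilon$ is even in $b$.

Take $\alpha=-\frac12$ in the even case and $\alpha=\frac12$ in the odd case, and set $\nu=\theta/2$ and $\nu'=\alpha-\theta/2$. Both cases read
$$
\mathsf K=\frac{\sin\pi\nu\,\sin\pi\nu'}{\pi^2}\,\mathsf S_{-\alpha}\mathsf S_\alpha .
$$

**Solving the Integral Equation:** Take $\theta\ne0$ small. For $j\in\mathbb Z$, define
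$$
f_j^{\nu,\nu'}(u)=u^{-\nu}\,U(-j-\nu,\,1-\nu+\nu',\,u),
$$
where $U$ is Tricomi's function. This function lies in $L^2(u^\alpha e^{-u}du)$. Formulae 13.10.7 and 13.4.17 of [18] give
$$
\int_0^\infty u^{s-1+\alpha}e^{-u}f_j^{\nu,\nu'}\,du=\frac{\Gamma(s+\nu)\Gamma(s+\nu')}{\Gamma(s-j)}\qquad(\operatorname{Re}s\ge\tfrac34),\tag{4.2}
$$
$$
f_{-j-1}^{-\nu,-\nu'}(v)=\frac1{2\pi i\,g_j}\int\Gamma(s+\nu)\Gamma(s+\nu')\Gamma(j+1-s)\,v^{-s}\,ds .\tag{4.3}
$$
Here $g_j=\Gamma(j+1+\nu)\Gamma(j+1+\nu')$, and the upward contour separates the poles of $\Gamma(j+1-s)$ from the others.

On $\operatorname{Re}s=\frac34$, the kernel $1/(u+v)$ multiplies Mellin transforms by $\pi/\sin\pi s$. Comparing (4.2) with (4.3) therefore gives
$$
\mathsf S_\alpha f_j^{\nu,\nu'}=(-1)^jg_j\big(f_{-j-1}^{-\nu,-\nu'}-\Pi\big).
$$
For $j\ge0$ we have $\Pi=0$. For $j<0$, $\Pi$ is the monic polynomial of degree $-j-1$ produced by the poles at $s=j+1,\dots,0$.

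Apply this relation twice and use the reflection formula. For $j\ge0$, the result is that $(1+\mathsf K)f_j^{\nu,\nu'}$ is a monic polynomial in $u$ of degree $j$. By (4.2), the moment of $f_j^{\nu,\nu'}$ against $u^{i+\alpha}e^{-u}$ vanishes for $0\le i<j$ and equals $g_j$ for $i=j$.

These functions thus triangularize the matrix $(m_{ij})$. Returning to the variable $x$, its $k$-th pivot is $2^{k+1/2}g_{\lfloor k/2\rfloor}/2\pi$, which is (4.1).

**Reading Off the Divergences:** Rotation by $i$ exchanges $n$ and $m$ up to a phase, so take $k=n-m\ge0$. Put $q=\lfloor m/2\rfloor$. Since $\gamma$ is even in $b$, the coefficient of $\log^q(1/\epsilon)$ is a nonzero multiple of $\hat Z_k|_{b=0}$ for even $m$, and of $\partial_b\hat Z_k|_{b=0}$ for odd $m$.

The first is nonzero. For the second, let $\psi_0=\Gamma'/\Gamma$. Then (4.1) gives
$$
\partial_\theta\log\hat Z_k\big|_{\theta=0}=\frac12\sum_{j=0}^{k-1}(-1)^j\Big(\psi_0\big(\tfrac j2+1\big)-\psi_0\big(\tfrac j2+\tfrac12\big)\Big).
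$$
The differences are positive and strictly decreasing, so the sum is positive for $k\ge1$. The case $k=0$ with $m$ odd vanishes by the evenness of $Z_0^\epsilon$. ∎

**Comparison with Known Values:** At first order, (4.1) gives $\mathbb Z_{2,1}/\mathbb Z_{1,0}=\frac{ib}{2\pi}\log2$. Up to orientation, this is the $\log2$ found in the pure-saddle part of the $(2|1)$ amplitude in subsection 3.6 of [1].

The $(1,1)$ integral depends on the ratio of the two cutoffs. It vanishes when they are equal, whereas the nonzero value in appendix A of [1] is that of an iterated integral.

The anomaly is also visible in a quantity independent of normalization. For $k\geq1$,
$$
\frac{\hat Z_{k+1}\hat Z_{k-1}}{\hat Z_k^2}=k+(-1)^k\theta ,
$$
while the Gaussian string equation requires the value $k$. No shift of $k$ absorbs the alternating term.

### 4.2 The Cubic Matrix Model

Let $V=\frac12x^2-\frac\lambda6x^3$ with $\lambda,g_s>0$, and let $R_j=p+e^{i\pi j/3}\mathbb R_+$. The contours of [1] are homologous to
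$$
\mathcal C=R_5-R_3,\qquad\mathcal C^\star=R_1-R_5,\qquad\bar{\mathcal C}^\star=R_2-R_6 .
$$
Thus $I=1$, and the contours (2.2) have intersection number $a$.

The steepest-ascent contour of the *perturbative* saddle is $\bar{\mathcal C}=R_2-R_4$. It satisfies $\mathcal C\cdot\bar{\mathcal C}=1$ and $\mathcal C^\star\cdot\bar{\mathcal C}=0$. Placing anti-eigenvalues on it with weight $-ab$ cancels the intersection number. The higher corrections can then be written in closed form:
$$
\Sigma=\mathcal C+a\,\mathcal C^\star-\eta R_5,\qquad\bar\Sigma=b\big(\bar{\mathcal C}^\star-a\,\bar{\mathcal C}-\eta R_2\big),\qquad\eta=\frac{ab(1-a)}{1+ab}.\tag{4.4}
$$
These contours reduce to the original ones when $a=0$ or $b=0$.

**Theorem 6.** *Let $a$ lie in a bounded set and let $b$ be small, depending on that set and on $\lambda,g_s,p$. For the network (4.4), every $Z_N^\epsilon$ converges, together with its Taylor coefficients in $(a,b)$, and the limit satisfies the loop equation.*

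*Put $r_j=\hat Z_{j+1}\hat Z_{j-1}/\hat Z_j^2$. If $N\ge2$ and $\hat Z_{N-2},\dots,\hat Z_{N+1}$ are nonzero, the recursion coefficients $\beta_j$ defined below satisfy*
$$
(1-\lambda\beta_j)^2=1-\lambda^2(r_j+r_{j+1})\quad(j=N-1,N),\qquad r_N\Big(1-\frac\lambda2(\beta_N+\beta_{N-1})\Big)=Ng_s.\tag{4.5}
$$
*Distinct pairs $(a,b)$ give distinct triples $(r_N,\beta_N,\beta_{N-1})$.*

Eliminating the $\beta_j$ gives the string equation of subsection 4.1 of [1].

**The Monodromy:** With $\sigma=(1-a)/(1+ab)$, the six weights are $(a,\ b\sigma,\ -1,\ ab,\ \sigma,\ -b)$. Direct multiplication gives
$$
S_1S_2S_3=\begin{pmatrix}1-ab\sigma&-\sigma\\-b\sigma&1+b\sigma\end{pmatrix}=(S_4S_5S_6)^{-1}.
$$
So $M_p=1$. Convergence and the loop equation follow from Theorem 1 and subsection 3.5.

**The String Equation:** When $\hat Z_j\ne0$, there is a unique source $(f,0)$, with $f$ monic of degree $j$, whose solution satisfies
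$$
P_j=z^j+\cdots,\qquad Q_j=h_jz^{-j-1}+\cdots,\qquad h_j=\hat Z_{j+1}/\hat Z_j .
$$
The corresponding vectors $\psi_j$ continue to entire functions. The determinants $\det(\psi_j,\psi_l)$ and $\det(\psi_j',\psi_l)$ have no jumps and grow polynomially, so they are polynomials.

In particular, $\det(\psi_j,\psi_{j-1})=ih_{j-1}$ and $\det(\psi_{j+1},\psi_{j-1})=ih_{j-1}(z-\beta_j)$, which defines $\beta_j$. Cramer's rule gives
$$
z\psi_j=\psi_{j+1}+\beta_j\psi_j+r_j\psi_{j-1}.\tag{4.6}
$$

Let $\{F\}$ be the coefficient of $1/z$ in the expansion of $F$ at infinity. Since $P_jQ_l-P_lQ_j$ is a polynomial, $\{z^nP_jQ_l\}$ is symmetric in $j,l$ for $n\geq0$. Counting degrees then gives $\{P_jQ_l\}=h_j\delta_{jl}$. Since $\det(\psi_j',\psi_l)$ is a polynomial,
$$
\{\mathcal V'P_jQ_l\}=\{P_j'Q_l\}+\{P_l'Q_j\}.
$$
The right-hand side is $0$ for $l=j$ and $jh_{j-1}$ for $l=j-1$. Evaluating the left-hand side with (4.6) gives
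$$
\beta_j=\frac\lambda2\big(\beta_j^2+r_j+r_{j+1}\big),\qquad h_N\Big(1-\frac\lambda2(\beta_N+\beta_{N-1})\Big)=Ng_sh_{N-1}.
$$
These are equations (4.5).

**The Two Parameters:** Let $\Psi$ have rows $\psi_N,\psi_{N-1}$. Up to signs, the entries of $\Psi'\Psi^{-1}$ are the polynomial parts of $\mathcal V'(P_jQ_l+P_lQ_j)/2h_{N-1}$, for $j,l\in\{N-1,N\}$. They involve only $r_N,\beta_N,\beta_{N-1}$.

If two parameter pairs give the same triple, their matrices $\Psi$ therefore differ in each sector by a constant right factor. Decay along the two bounding rays forces this factor to be diagonal. The expansions at infinity make it the same in every sector. The matrices $S_j$ then agree up to one diagonal conjugation, which preserves $a=-s_1/s_3$ and $b=s_3s_6$. ∎
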